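\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\AM{{\mathcal A}}
\def\MM{{\mathcal M}}
\def\PM{{\mathcal P}}
\def\SM{{\mathcal S}}
\def\EB{{\mathbb E}}
\def\T{{\mathcal T}}
\DeclareMathOperator{\proj}{Proj}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short Convergence Proofs for Federated Reinforcement Learning\\ in Heterogeneous Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two convergence theorems of Jin, Peng, Yang, Wang and Zhang for \texttt{QAvg} and \texttt{PAvg}, in which $n$ agents with different state transitions periodically average their Q tables or their policies. We prove both without estimating the variance of the local models. For \texttt{QAvg}, we subtract a second run of the algorithm whose Bellman targets are frozen at the solution. This gives the published bound under the two conditions that the original proof uses tacitly, and examples show that neither can be dropped. For \texttt{PAvg}, we measure the distance of every agent to one proximal point per round. This gives the stated optimality gap $O(\kappa_2+1/\sqrt T)$, where $\kappa_2$ is the heterogeneity, with no logarithmic factor. The original, longer argument yields only the square root of this gap.
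\end{abstract}

\section{Introduction}

In federated reinforcement learning (FedRL), several agents train one model while their trajectories stay private. Their environments usually differ, so local training pulls their models in different directions. \citet{jin} formalized this situation and introduced two algorithms, \texttt{QAvg} and \texttt{PAvg}, which average the local models once every $E$ updates. Their main results (Theorems 2 and 3 there) are the bounds
\begin{align}
\|\bar Q_t-Q^*\|_\infty&\le\frac{16\gamma E}{(1-\gamma)^3(t+E)},\label{eq:Q}\\
\max_{0\le t<T}g(\bar\pi_t)&\ge g(\pi^\star)-c\,\Big(\kappa_2+\frac1{\sqrt T}\Big).\label{eq:P}
\end{align}
Here $Q^*$ is optimal for the mean transition kernel, $g$ is the mean return, $\kappa_2$ measures heterogeneity, and $c$ may contain logarithms of $T$.

The original proofs track the averaged model. That model does not obey a closed recursion, so each proof needs a perturbed recursion, a lemma on the variance of the local models, and a step combining the two. For \texttt{PAvg}, one must also compare the projected gradient mappings of different agents at different points.

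We track the agents themselves. Each agent is compared with a reference point chosen so that a local update is handled by the triangle inequality. Aggregation then costs nothing, because norms are convex. Our contributions are as follows.
\begin{itemize}
\item We prove \eqref{eq:Q} by one coupling. No variance lemma and no a priori bound on the iterates are needed.
\item We prove \eqref{eq:P} with an explicit $c$ that depends on neither $T$ nor the number of agents. No gradient mappings are needed.
\item We make explicit the hypotheses that the original proofs use without stating, and show by examples that \eqref{eq:Q} and \eqref{eq:P} are false without them.
\end{itemize}

\section{Related Work}

\paragraph{Federated Q-learning.}
The proof of \eqref{eq:Q} by \citet{jin}, which follows the pattern of the \texttt{FedAvg} analysis of \citet{li}, is the shortest earlier one that we know. We keep only its last step, a standard scalar induction. \citet{wang} treat the harder case of sampled transitions with a constant step size, through an error decomposition and three further lemmas. They also show that an error of order $E/T$ is unavoidable for a wide range of step sizes.

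\paragraph{Federated policy gradient.}
\citet{jin} bound the \emph{squared} norm of a gradient mapping by $\widetilde O(\kappa_2+T^{-1/2})$, and the optimality gap by a multiple of $\kappa_2$ plus the \emph{unsquared} norm. Together these give a gap of $\widetilde O(\sqrt{\kappa_2}+T^{-1/4})$, which is weaker than \eqref{eq:P}. \citet{labbi} prove global rates for a different algorithm, based on softmax policies. We know of no earlier complete proof of \eqref{eq:P}.

\paragraph{Reference points in optimization.}
Both of our reference points adapt existing ideas. The frozen run is a sup-norm counterpart of the intermediate limit points that \citet{mkr20,mkr21} use for random reshuffling and its federated version. The Moreau envelope as a potential, and the fixed point identity for the proximal point, come from \citet[Lemmas 2.3 and 2.4]{dd}. \citet{dfg} combine this envelope with the gradient domination of \citet{agarwal}, and \citet{deng} use it in the presence of local updates. \citet{xiao} obtains the faster rate for single-agent projected policy gradient from a decrease that is quadratic in the gap, as we do. The step specific to our proof is to keep one proximal point for a whole round and to average \emph{unsquared} distances to it. This is what makes the bound linear in $\kappa_2$.

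\section{Federated Reinforcement Learning}

Agent $k\in\{1,\dots,n\}$ acts in a finite Markov decision process $\MM_k=\langle\SM,\AM,R,\PM_k,\gamma\rangle$ with $0<\gamma<1$. As in the proofs of \citet{jin}, rewards lie in $[0,1]$ and returns are summed from time $0$. Let $\Pi=\Delta(\AM)^{\SM}$ be the set of policies, and let $V_k^\pi$ and $Q_k^\pi$ be the value functions of $\pi\in\Pi$ in $\MM_k$. For an initial distribution $d_0$, put
\[
g_k(\pi)=\EB_{s\sim d_0}V_k^\pi(s),\qquad g=\frac1n\sum_{k=1}^n g_k,
\]
and let $\pi^\star$ maximize $g$ over $\Pi$.

\section{Algorithms: \texttt{QAvg} and \texttt{PAvg}}

All agents start from the same model. The local updates of the two algorithms are
\begin{align*}
\texttt{QAvg}:\quad Q_{t+1}^k&\leftarrow(1-\eta_t)Q_t^k+\eta_t\T_kQ_t^k,\\
\texttt{PAvg}:\quad \pi_{t+1}^k&\leftarrow\proj\big(\pi_t^k+\eta_t\nabla g_k(\pi_t^k)\big),
\end{align*}
where $\proj$ is the Euclidean projection onto $\Pi$ and
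\[
\T_kQ(s,a)=R(s,a)+\gamma\sum_{s'}\PM_k(s'|s,a)\max_{a'}Q(s',a').
\]
When $E$ divides $t+1$, the update is followed by an \emph{aggregation}, which replaces each of the $n$ new models by their mean. A bar denotes the mean over agents, as in $\bar Q_t$ and $\bar\pi_t$.

\section{Theoretical Analyses}

This section states the two theorems and discusses their hypotheses. The proofs are in the supplementary materials.

\subsection{Notation}

\textbf{Mean environment.}
Each $\T_k$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. Their mean is the Bellman operator of the kernel $\frac1n\sum_k\PM_k$, which defines the ``imaginary environment'' of \citet{jin}. Its optimal Q function $Q^*$ has entries in $[0,\frac1{1-\gamma}]$ and satisfies
\begin{equation}\label{eq:fix}
\frac1n\sum_{k=1}^n\T_kQ^*=Q^*,\qquad B\triangleq\max_k\|\T_kQ^*-Q^*\|_\infty\le\frac{\gamma}{1-\gamma}.
\end{equation}
The inequality holds because $\T_kQ^*-R$ and $Q^*-R$ both have entries in $[0,\frac\gamma{1-\gamma}]$.

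\medskip\noindent\textbf{Heterogeneity and mismatch.}
A norm without a subscript is Euclidean. Let $L>0$ be a Lipschitz constant of $\nabla g$ on $\Pi$, and let
\[
\kappa_2=\max_{\pi\in\Pi}\frac1n\sum_{k=1}^n\|\nabla g_k(\pi)-\nabla g(\pi)\|.
\]
Let $\nu_k^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s)$ be the state occupancy of $\pi$ in $\MM_k$ when $s_0\sim d_0$. As in the original proof, the constant in \eqref{eq:P} involves a finite mismatch coefficient $\rho$, that is, a number with $\nu_k^{\pi^\star}\le\rho\,\nu_k^\pi$ for all $k$ and $\pi$. If $d_0$ has full support, one may take $\rho=1/((1-\gamma)\min_sd_0(s))$.

\medskip\noindent\textbf{Single-environment facts.}
We use the policy gradient formula, the performance difference lemma of \citet{kl}, and the smoothness bound of \citet[Lemma 54]{agarwal}. They are collected in \citet[Eqs.~(18), (20), (25)]{xiao}. For $\pi,\pi'\in\Pi$,
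\begin{align}
\frac{\partial g_k(\pi)}{\partial\pi(a|s)}&=\frac{\nu_k^\pi(s)\,Q_k^\pi(s,a)}{1-\gamma},\label{eq:pg}\\
g_k(\pi')-g_k(\pi)&=\frac1{1-\gamma}\sum_s\nu_k^{\pi'}(s)\,\big\langle Q_k^\pi(s,\cdot),\pi'(\cdot|s)-\pi(\cdot|s)\big\rangle,\label{eq:pdl}\\
\|\nabla g_k(\pi)-\nabla g_k(\pi')\|&\le L_0\|\pi-\pi'\|,\qquad L_0=\frac{2\gamma|\AM|}{(1-\gamma)^3}.\label{eq:smooth}
\end{align}
By \eqref{eq:pg}, $\|\nabla g_k\|\le G\triangleq\sqrt{|\AM|}/(1-\gamma)^2$. The diameter of $\Pi$ is at most $D\triangleq\sqrt{2|\SM|}$.

\subsection{Theoretical Analysis of QAvg}

\begin{thm}[Convergence of \texttt{QAvg}]\label{thm:Q}
Let $\eta_t=\frac2{(1-\gamma)(t+E)}$ and $K\ge K_0\triangleq\frac{8\gamma(E-1)B}{(1-\gamma)^2}$. Let $\tau\ge0$ be a multiple of $E$ with $\eta_\tau\le1$. Then for all $t\ge\tau$,
\begin{equation}\label{eq:Qfull}
\|\bar Q_t-Q^*\|_\infty\le\frac K{t+E}+\Big(\frac{\tau+E}{t+E}\Big)^2\max\Big\{0,\ \|\bar Q_\tau-Q^*\|_\infty-\frac K{\tau+E}\Big\}.
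\end{equation}
In particular:
\begin{itemize}
\item[(a)] if $\eta_0\le1$ and \eqref{eq:Q} holds at $t=0$, then \eqref{eq:Q} holds for all $t$;
\item[(b)] for every $E$, $\gamma$ and initial table, \eqref{eq:Q} holds for all sufficiently large $t$.
\end{itemize}
\end{thm}

\begin{remark}
The conditions in (a) are missing from the published statement, but its proof uses both. It treats $1-\eta_t$ as nonnegative, and its induction needs a base case. Section~\ref{app:ex} shows that \eqref{eq:Q} can fail if either is removed. The condition at $t=0$ is mild. It holds for $Q_0=R$, and for every $Q_0$ with entries in $[0,\frac1{1-\gamma}]$ when $\gamma\ge1/16$.
\end{remark}

\begin{remark}
With $K=K_0$, the leading term of \eqref{eq:Qfull} is proportional to $(E-1)B$. It vanishes when $E=1$ or when the environments coincide.
\end{remark}

\subsection{Theoretical Analysis of PAvg}

\begin{thm}[Convergence of \texttt{PAvg}]\label{thm:P}
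Let $\eta_t=\sqrt{\frac E{12L^2(t+E/3)}}$. Put $M=3\rho DL+G$ and $H=G\big(1+\frac{L_0}{2L}\big)$. For all $E,T\ge1$ and every initial policy,
\[
g(\pi^\star)-\max_{0\le t<T}g(\bar\pi_t)\le\frac{2M}L\bigg(\kappa_2+\big(16M+H(E-1)\big)\sqrt{\frac ET}\,\bigg).
\]
In particular, \eqref{eq:P} holds with $c$ independent of $T$.
\end{thm}

\begin{remark}
In their Remark 3, \citet{jin} describe the gap as $C_1+T^{-1/2}(C_2E^{-1/2}+C_3E^{1/2}+C_4E^{5/2})$, up to logarithms. Theorem~\ref{thm:P} implies a bound of this form. Its heterogeneity term is free of $E$, and its highest power of $E$ is $E^{3/2}$.
\end{remark}

\section{Conclusion}

Both convergence theorems follow from comparing each agent with a suitable reference point. For \texttt{QAvg} this is a frozen run, which returns to $Q^*$ at every aggregation. For \texttt{PAvg} it is the proximal point of the last aggregated policy. The proofs keep the original algorithms and step sizes and give sharper bounds.

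\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2021)]{agarwal}
A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.

\bibitem[Daskalakis et~al.(2020)]{dfg}
C.~Daskalakis, D.~Foster and N.~Golowich. Independent policy gradient methods for competitive reinforcement learning. \emph{NeurIPS}, 2020. arXiv:2101.04233.

\bibitem[Davis and Drusvyatskiy(2018)]{dd}
D.~Davis and D.~Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.

\bibitem[Deng et~al.(2020)]{deng}
Y.~Deng, M.~M.~Kamani and M.~Mahdavi. Distributionally robust federated averaging. \emph{NeurIPS}, 2020. arXiv:2102.12660.

\bibitem[Jin et~al.(2022)]{jin}
H.~Jin, Y.~Peng, W.~Yang, S.~Wang and Z.~Zhang. Federated reinforcement learning with environment heterogeneity. \emph{AISTATS}, 2022. arXiv:2204.02634.

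\bibitem[Kakade and Langford(2002)]{kl}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem[Labbi et~al.(2026)]{labbi}
S.~Labbi, P.~Mangold, D.~Tiapkin and E.~Moulines. On global convergence rates for federated softmax policy gradient under heterogeneous environments. \emph{AISTATS}, 2026. arXiv:2505.23459.

\bibitem[Li et~al.(2020)]{li}
X.~Li, K.~Huang, W.~Yang, S.~Wang and Z.~Zhang. On the convergence of FedAvg on non-IID data. \emph{ICLR}, 2020.

\bibitem[Mishchenko et~al.(2020)]{mkr20}
K.~Mishchenko, A.~Khaled and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. \emph{NeurIPS}, 2020. arXiv:2006.05988.

\bibitem[Mishchenko et~al.(2021)]{mkr21}
K.~Mishchenko, A.~Khaled and P.~Richt\'arik. Proximal and federated random reshuffling. arXiv:2102.06704, 2021.

\bibitem[Wang et~al.(2025)]{wang}
M.~Wang, P.~Yang and L.~Su. On the convergence rates of federated Q-learning across heterogeneous environments. \emph{TMLR}, 2025. arXiv:2409.03897.

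\bibitem[Xiao(2022)]{xiao}
L.~Xiao. On the convergence rates of policy gradient methods. \emph{JMLR}, 2022. arXiv:2201.07443.
\end{thebibliography}

\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Proof of Theorem \ref{thm:Q}}

\begin{proof}
Run the algorithm a second time, with the same aggregations, starting from $Q^*$ and with frozen targets:
\[
Z_0^k=Q^*,\qquad Z_{t+1}^k\leftarrow(1-\eta_t)Z_t^k+\eta_t\T_kQ^*.
\]
By \eqref{eq:fix}, $\bar Z_t=Q^*$ for all $t$, so every aggregation resets $Z^k$ to $Q^*$. Hence
\[
\|\bar Q_t-Q^*\|_\infty\le e_t\triangleq\max_k\|Q_t^k-Z_t^k\|_\infty,\qquad\text{with equality at }t=\tau.
\]

Let $t\ge\tau$ and $m=t+E$. At most $E-1$ steps have been taken since the last reset. Each has a size $\eta\le\min\{1,2\eta_t\}$ and increases $\|Z^k-Q^*\|_\infty$ by at most $\eta B$. Thus $\|Q_t^k-Q^*\|_\infty\le e_t+2(E-1)\eta_tB$.

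Now subtract the two updates. Since $\T_k$ is a $\gamma$-contraction and aggregation cannot increase $\max_k\|Q^k-Z^k\|_\infty$,
\[
e_{t+1}\le(1-\eta_t)e_t+\gamma\eta_t\big(e_t+2(E-1)\eta_tB\big)\le\Big(1-\frac2m\Big)e_t+\frac K{m^2}.
\]
Because $\frac{m-1}{m^2}\le\frac1{m+1}$, this gives
\[
e_{t+1}-\frac K{m+1}\le\Big(1-\frac2m\Big)\Big(e_t-\frac Km\Big).
\]
We have $m\ge2$ since $\eta_t\le1$, so $0\le1-\frac2m\le(\frac m{m+1})^2$. Iterating from $\tau$ proves \eqref{eq:Qfull}.

By \eqref{eq:fix}, $K_0<16\gamma E/(1-\gamma)^3$. For (a), take $\tau=0$ and $K=16\gamma E/(1-\gamma)^3$. For (b), take $K=K_0$ and any admissible $\tau$; the last term of \eqref{eq:Qfull} is $O(t^{-2})$.
\end{proof}

\section{Proof of Theorem \ref{thm:P}}

Write $\delta(\pi)=g(\pi^\star)-g(\pi)$, and define its Moreau envelope
\[
\phi(x)=\min_{y\in\Pi}\big\{\delta(y)+L\|y-x\|^2\big\},\qquad\text{so that }0\le\phi(x)\le\delta(x)\text{ on }\Pi.
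\]
Given $x\in\Pi$, let $y$ be a minimizer, and put $r=\|x-y\|$ and $v=\nabla g(y)+2L(x-y)$. First-order optimality says that
\begin{equation}\label{eq:opt}
\langle v,z-y\rangle\le0\ \text{ for all }z\in\Pi,\qquad\text{and hence}\qquad y=\proj(y+\eta v)\ \text{ for all }\eta\ge0.
\end{equation}

\begin{lem}[Gradient domination]\label{lem:dom}
We have $\delta(x)\le M\max\{r,\,2\kappa_2/L\}$.
\end{lem}

\begin{proof}
Let $z_k\in\Pi$ be greedy for $Q_k^y$, and apply \eqref{eq:pdl} with $\pi'=\pi^\star$ and $\pi=y$. Replacing $\pi^\star$ by $z_k$ in each inner product can only increase it, and makes it nonnegative. We may then replace $\nu_k^{\pi^\star}$ by $\rho\nu_k^y$. By \eqref{eq:pg} and \eqref{eq:opt},
\[
g_k(\pi^\star)-g_k(y)\le\rho\,\langle\nabla g_k(y),z_k-y\rangle\le\rho D\,\|\nabla g_k(y)-v\|.
\]
Averaging over $k$ gives $\delta(y)\le\rho D(\kappa_2+2Lr)$. Finally, $\delta(x)\le\delta(y)+Gr$.
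\end{proof}

Let $x_j=\bar\pi_{jE}$ be the policy that all agents hold at the start of round $j$. Put
\[
\theta_j=2L\eta_{jE}=\frac1{\sqrt{3j+1}}\le1,\qquad\epsilon_j=\kappa_2+H(E-1)\theta_j.
\]

\begin{lem}[One round]\label{lem:round}
If $\delta(x_j)>2M\epsilon_j/L$, then $\displaystyle\phi(x_j)-\phi(x_{j+1})\ge\frac{L\theta_j}{4M^2}\,\delta(x_j)^2$.
\end{lem}

\begin{proof}
Take $x=x_j$, with $y$, $r$ and $v$ as above. Since $\epsilon_j\ge\kappa_2$, Lemma~\ref{lem:dom} forces $r\ge\delta(x)/M>2\epsilon_j/L$.

Let $jE\le t<(j+1)E$. The projection is nonexpansive, so \eqref{eq:opt} shows that after the local update at time $t$, the distance from agent $k$ to $y$ is at most
\begin{align*}
&\big\|\pi_t^k+\eta_t\nabla g_k(\pi_t^k)-y-\eta_tv\big\|\\
&\quad=\big\|(1-2L\eta_t)(\pi_t^k-y)+2L\eta_t(\pi_t^k-x)+\eta_t\big(\nabla g_k(\pi_t^k)-\nabla g(y)\big)\big\|\\
&\quad\le(1-2L\eta_t)\|\pi_t^k-y\|+\eta_t\Big[(2L+L_0)\|\pi_t^k-x\|+\|\nabla g_k(x)-\nabla g(x)\|+Lr\Big].
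\end{align*}
In the last line we inserted $\nabla g_k(x)$ and $\nabla g(x)$, and used \eqref{eq:smooth} and the $L$-smoothness of $g$.

Each step of the round has length at most $\eta_{jE}G$, so $\|\pi_t^k-x\|\le(E-1)\eta_{jE}G$. The mean of the bracket over $k$ is therefore at most $\epsilon_j+Lr\le\frac32Lr$. Let $w_t=\frac1n\sum_k\|\pi_t^k-y\|$. Aggregation cannot increase this mean distance, so
\[
w_{t+1}-\tfrac34r\le(1-2L\eta_t)\big(w_t-\tfrac34r\big),\qquad w_{jE}=r.
\]
The first factor of the round is $1-\theta_j$, and the others lie in $[0,1]$. Hence $\|x_{j+1}-y\|=w_{(j+1)E}\le(1-\theta_j/4)r$. Using $y$ as a candidate in the definition of $\phi(x_{j+1})$, we get
\[
\phi(x_{j+1})\le\delta(y)+L(1-\theta_j/4)r^2=\phi(x_j)-L\theta_jr^2/4.
\]
The claim follows from $r\ge\delta(x_j)/M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:P}]
Let $\mu=\min_{0\le t<T}\delta(\bar\pi_t)$ and $J=\lceil T/E\rceil$. Consider the rounds $j$ with $\lfloor J/2\rfloor\le j<J$. There are at least $J/2$ of them, and each satisfies $\delta(x_j)\ge\mu$ and $\frac1{2\sqrt J}\le\theta_j\le\frac1{\sqrt J}$.

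If $\mu\le\frac{2M}L\big(\kappa_2+H(E-1)/\sqrt J\big)$, we are done, since $J\ge T/E$. Otherwise $\mu>0$, and Lemma~\ref{lem:round} applies to all these rounds. For $u\le\phi(x_j)$ we have $\max\{\mu,u\}\le\delta(x_j)$. Therefore
\[
\frac{L\sqrt J}{16M^2}\le\sum_j\frac{\phi(x_j)-\phi(x_{j+1})}{\delta(x_j)^2}\le\sum_j\int_{\phi(x_{j+1})}^{\phi(x_j)}\frac{du}{\max\{\mu,u\}^2}\le\int_0^\infty\frac{du}{\max\{\mu,u\}^2}=\frac2\mu.
\]
Thus $\mu\le32M^2/(L\sqrt J)$, which again gives the theorem.
\end{proof}

\section{Necessity of the Hypotheses}\label{app:ex}

The following examples play no part in the proofs. All have $n=1$.

\begin{itemize}
\item \textbf{The condition $\eta_0\le1$.}
Take one state, two actions with rewards $1$ and $0$, $\gamma=0.99$, $E=1$ and $Q_0=0$. Then \eqref{eq:Q} holds at $t=0$, and $\eta_t=200/(t+1)$. The difference $u_t$ between the two entries of $Q_t-Q^*$ satisfies $|u_0|=1$ and $u_{t+1}=(1-\eta_t)u_t$. Hence $\|Q_4-Q^*\|_\infty\ge\frac12\binom{199}4>3\cdot10^7$, whereas the right side of \eqref{eq:Q} is below $4\cdot10^6$ at $t=4$.

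\item \textbf{The condition at $t=0$.}
Take one state, one action with reward $1$, $\gamma=0.01$, $E=3$ and $Q_0=0$. Then $\eta_0<1$. The errors at $t=0$ and $t=1$ exceed $1$ and $1/3$ respectively, whereas the right side of \eqref{eq:Q} is always below $0.17$.

\item \textbf{Finite mismatch.}
Take states $0,1,2$, initial state $0$, and actions $a$ and $b$. Action $a$ leads from state $0$ to state $1$, and every other transition leads to state $2$. The only nonzero reward is $R(1,a)=1$, so $g(\pi)=\gamma\,\pi(a|0)\,\pi(a|1)$. The policy that always plays $b$ has zero gradient. Started there, \texttt{PAvg} keeps the gap $\gamma$ forever, although $\kappa_2=0$.
\end{itemize}

\end{document}
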